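\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amssymb, amsthm}
\usepackage{shuffle}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\hC}{\widehat{\mathcal C}^{\pi}}
\newcommand{\La}{\Lambda_T^{\pi}}

\title[A short proof of global universality]{A short proof of global universality\\ for discrete-time signatures}
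\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short and elementary proof of the global universal approximation theorems of Ceylan and Pr\"omel: on spaces of piecewise linear paths, stopped or not, linear functionals of the signature are dense in weighted norms and, under an exponential moment condition, in $L^p$. The proof considers the bounded continuous functions whose multiplication preserves the closed span of the signature coordinates. These form an algebra, one Taylor estimate for the sine shows that it separates points, and the classical Stone--Weierstra\ss{} theorem does the rest. No rough path estimates, duality or complex analysis are needed.
\end{abstract}

\maketitle

\section{Introduction}

In machine learning and mathematical finance, one often wants to approximate a quantity that depends on the history of a signal by a linear combination of fixed features. A standard choice of features is the signature, that is, the family of iterated integrals of the signal; see \cite{LCL07,FV10}. Linear functionals of the signature form an algebra, and they separate paths once time is added as a coordinate. By the Stone--Weierstra\ss{} theorem they therefore approximate continuous functionals uniformly on compact sets of paths. Random signals rarely stay in a compact set, so one also needs global versions of this fact, in weighted norms or in $L^p$.

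Cuchiero, Schmocker and Teichmann \cite{CST23} obtained such a version on rough path spaces from a weighted Stone--Weierstra\ss{} theorem in the tradition of Nachbin \cite{Nac65}. Their theorem also underlies the results for stopped paths in \cite{CM23,CP25,CCHH26}. Ceylan and Pr\"omel \cite{CP26} used it to treat piecewise linear interpolations of discrete observations. They proved density in weighted spaces, for general and for non-anticipative functionals \cite[Propositions~3.1 and~3.3]{CP26}, and deduced their main theorem: density in $L^p$ under an exponential moment condition \cite[Theorem~3.4]{CP26}. Besides the weighted Stone--Weierstra\ss{} theorem, their proof relies on the continuity theory of rough differential equations and on estimates for the Carnot--Carath\'eodory norm.

In this paper, we prove these results from scratch, for the same range of parameters (Proposition~\ref{prop: weighted} and Theorem~\ref{thm: Lp}). The difficulty is that signature coordinates are unbounded. The customary remedy is to show that their closed span $V$ contains $\sin(\lambda a)$ and $\cos(\lambda a)$ for sufficiently many linear functionals $a$ of the signature and for \emph{all} frequencies $\lambda$, since multiplying such functions adds their frequencies. For a weight of merely exponential growth, Taylor series reach only the small frequencies, and a further argument is needed for the others. We observe that small frequencies suffice if one proves $\sin(\lambda a)V\subseteq V$ instead of $\sin(\lambda a)\in V$. The stronger statement follows from the same Taylor estimate, and it is automatically inherited by products.

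This observation replaces the weighted Stone--Weierstra\ss{} theorem by an argument of half a page (Lemma~\ref{lem: density}). The rest of the proof is shortened in two ways. By Chen's identity, signature coordinates are polynomials in finitely many increments, which settles their continuity and growth. Moreover, unstopped paths form a closed subset of the space of stopped paths, so that one argument covers general and non-anticipative functionals. Apart from calculus and basic measure theory, we use only the shuffle and Chen identities and the classical theorems of Arzel\`a--Ascoli and Stone--Weierstra\ss{}.

Another short proof of $L^p$-density, valid for rough paths and without time extension, was given by Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite{CFL+26}. It assumes that the expected signature has infinite radius of convergence, which does not follow from the hypothesis of \cite{CP26}. Remarks~\ref{rem: credit} and~\ref{rem: other proofs} record what is borrowed from earlier work and compare the different proofs.

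\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: preliminaries} fixes the notation for signatures and path spaces. The weighted and the $L^p$-approximation theorems are proved in Section~\ref{sec: global}. Section~\ref{sec: Gaussian} checks the moment condition for interpolated Gaussian processes.

\section{Preliminaries}\label{sec: preliminaries}

Throughout, we fix $T>0$, $d\in\N$, a starting point $x_0\in\R^d$, a partition $\pi=\{0=t_0<\dots<t_n=T\}$, and parameters
\begin{equation*}
  0\le\alpha'<\alpha\le 1,\qquad \beta>0,\qquad \gamma\ge1.
\end{equation*}
For a path $Z$ on $[0,T]$ with values in a Euclidean space and $\kappa\in[0,1]$, we write $\|Z\|_\infty:=\sup_u|Z_u|$ and $\|Z\|_\kappa:=\sup_{u<v}|Z_v-Z_u|/(v-u)^\kappa$. Splitting $|Z_v-Z_u|$ into its powers $\alpha'/\alpha$ and $1-\alpha'/\alpha$ gives
\begin{equation}\label{eq: interpolation}
  \|Z\|_{\alpha'}\le \|Z\|_\alpha^{\alpha'/\alpha}\,\bigl(2\|Z\|_\infty\bigr)^{1-\alpha'/\alpha}.
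\end{equation}

\subsection{Essentials on signatures}

Let $X\colon[0,T]\to\R^d$ be Lipschitz continuous and let $\hX_s:=(s,X_s)\in\R^{d+1}$ be its time extension. We denote the standard basis of $\R^{d+1}$ by $e_0,\dots,e_d$, where $e_0$ is the time direction. For a word $I=(i_1,\dots,i_N)$ with letters in $\{0,\dots,d\}$, we put $|I|:=N$ and $e_I:=e_{i_1}\otimes\dots\otimes e_{i_N}$. The signature $\hbbX_t$ of $\hX$ over $[0,t]$ is the formal tensor series with coordinates $\langle e_\emptyset,\hbbX_t\rangle:=1$ and
\begin{equation*}
  \langle e_I,\hbbX_t\rangle:=\int_{0<s_1<\dots<s_N<t}\dd\hX^{i_1}_{s_1}\cdots\dd\hX^{i_N}_{s_N}.
\end{equation*}

We need two textbook identities; see \cite[Chapter~2]{LCL07}. The first is the shuffle identity
\begin{equation}\label{eq: shuffle}
  \langle e_I,\hbbX_t\rangle\,\langle e_J,\hbbX_t\rangle=\langle e_I\shuffle e_J,\hbbX_t\rangle,
\end{equation}
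where $e_I\shuffle e_J$ is the sum of $e_K$ over all interleavings $K$ of $I$ and $J$, counted with multiplicity. The second is Chen's identity for polygonal paths: if $0=u_0\le\dots\le u_n=t$ and $X$ is affine on each $[u_{j-1},u_j]$, then
\begin{equation}\label{eq: Chen}
  \hbbX_t=\exp_\otimes(\hX_{u_1}-\hX_{u_0})\otimes\dots\otimes\exp_\otimes(\hX_{u_n}-\hX_{u_{n-1}}),
  \qquad \exp_\otimes(v):=\sum_{k\ge0}\frac{v^{\otimes k}}{k!}.
\end{equation}

\subsection{Spaces of piecewise linear paths}

The space of stopped paths $\La$ consists of all pairs $(t,X)$, where $t\in[0,T]$ and $X\colon[0,T]\to\R^d$ is a continuous path with $X_0=x_0$ that is affine on each interval $[t_{j-1}\wedge t,\,t_j\wedge t]$ and constant on $[t,T]$. It carries the metric and the weight function
\begin{equation}\label{eq: weight}
  d_\Lambda\bigl((t,X),(s,Y)\bigr):=|t-s|+\|X-Y\|_{\alpha'},
  \qquad
  \psi(t,X):=\exp\bigl(\beta\|\hX\|_\alpha^\gamma\bigr).
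\end{equation}
Since all paths start at $x_0$, we have $\|X-Y\|_\infty\le T^{\alpha'}\|X-Y\|_{\alpha'}$. In particular, $(t,X)\mapsto X_u$ is continuous for each fixed $u$. The space of unstopped paths is the closed subset
\begin{equation*}
  \hC:=\{(t,X)\in\La: t=T\}.
\end{equation*}
Measurable functions on $\hC$ are the general path-dependent functionals, and those on $\La$ are the non-anticipative ones. Identifying $(t,X)$ with the restriction of $\hX$ to $[0,t]$ gives exactly the spaces, metrics and weights of \cite[Section~3.1]{CP26}.

For $E\in\{\hC,\La\}$, we denote by $\cL(E)$ the space of linear functionals of the signature, that is, of all functions
\begin{equation*}
  E\ni(t,X)\mapsto\sum_{|I|\le N}\ell_I\langle e_I,\hbbX_t\rangle,\qquad N\in\N_0,\ \ell_I\in\R.
\end{equation*}

\section{Global universal approximation}\label{sec: global}

We first prove density in weighted norms and then integrate the resulting bound to obtain density in $L^p$.

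\subsection{Approximation on weighted spaces}

By a weighted space we mean a metric space $E$ together with a function $\psi\colon E\to[1,\infty)$ whose sublevel sets $\{\psi\le R\}$ are compact. Let $B_\psi(E)$ be the normed space of all $f\colon E\to\R$ with
\begin{equation*}
  \|f\|_\psi:=\sup_{z\in E}\frac{|f(z)|}{\psi(z)}<\infty,
\end{equation*}
and let $\cB_\psi(E)$ be the closure in $B_\psi(E)$ of the space $C_b(E)$ of bounded continuous functions. The following lemma is the heart of the proof.

\begin{lemma}\label{lem: density}
  Let $(E,\psi)$ be a weighted space and let $\cA\subseteq B_\psi(E)$ be an algebra of continuous functions with $1\in\cA$. Suppose that for any two distinct points $y,z\in E$ there are $a\in\cA$ and $\lambda>0$ such that
  \begin{equation*}
    a(y)\ne a(z)\qquad\text{and}\qquad e^{\lambda|a|}\in B_\psi(E).
  \end{equation*}
  Then the closure $V$ of $\cA$ in $B_\psi(E)$ equals $\cB_\psi(E)$.
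\end{lemma}

\begin{proof}
  Let $P_m$ be the Taylor polynomial of the sine at $0$ of order $m-1$. By Taylor's formula,
  \begin{equation}\label{eq: Taylor}
    |\sin u-P_m(u)|\le\frac{|u|^m}{m!}\le 2^{-m}e^{2|u|},\qquad u\in\R,\ m\in\N.
  \end{equation}
  Consider the set of multipliers
  \begin{equation*}
    \cM:=\{h\in C_b(E): hV\subseteq V\}.
  \end{equation*}
  Since $V$ is a vector space, $\cM$ is an algebra containing the constants. Since $1\in V$, we have $\cM\subseteq V$.

  \textit{Step~1: $\cM$ separates points.} Given $y\ne z$, choose $a$ as in the hypothesis. After multiplying $a$ by a small positive number, we may assume that $e^{4|a|}\in B_\psi(E)$ and $a(y),a(z)\in[-1,1]$. Then $\sin a$ separates $y$ and $z$. For every $b\in\cA$ we have $bP_m(a)\in\cA$ and, by \eqref{eq: Taylor},
  \begin{equation*}
    |b\sin a-bP_m(a)|\le 2^{-m}|b|\,e^{2|a|}\le 2^{-m}\bigl(b^2+e^{4|a|}\bigr).
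  \end{equation*}
  Both $b^2\in\cA$ and $e^{4|a|}$ have finite weighted norm, so letting $m\to\infty$ gives $b\sin a\in V$. Thus multiplication by $\sin a$, which is continuous on $B_\psi(E)$, maps $\cA$ into $V$, and hence $V$ into $V$. That is, $\sin a\in\cM$.

  \textit{Step~2: $\cB_\psi(E)\subseteq V$.} It suffices to show that $V$ contains every continuous $f\colon E\to[-1,1]$. Let $\epsilon>0$. By Step~1 and the classical Stone--Weierstra\ss{} theorem, there is $g\in\cM$ with $|g-\arcsin f|\le\epsilon$ on the compact set $K:=\{\psi\le2/\epsilon\}$. Then
  \begin{equation*}
    |f-\sin g|\le\epsilon\quad\text{on }K,\qquad |f-\sin g|\le2\le\epsilon\psi\quad\text{on }E\setminus K,
  \end{equation*}
  so that $\|f-\sin g\|_\psi\le\epsilon$. As $g$ is bounded, \eqref{eq: Taylor} shows that $\sin g$ is the uniform limit of the functions $P_m(g)\in\cM\subseteq V$. Hence $\sin g\in V$, and $f\in V$ because $\epsilon$ was arbitrary.

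  \textit{Step~3: $V\subseteq\cB_\psi(E)$.} For $b\in\cA$ and $k\in\N$, the case $m=2$ of \eqref{eq: Taylor} gives $|b-k\sin(b/k)|\le b^2/(2k)$. So $b$ is a limit in $B_\psi(E)$ of bounded continuous functions.
\end{proof}

From now on, $\psi$ denotes the weight function in \eqref{eq: weight}.

\begin{lemma}\label{lem: compact}
  Both $(\La,\psi)$ and $(\hC,\psi)$ are weighted spaces.
\end{lemma}

\begin{proof}
  Since $\hC$ is closed in $\La$, it suffices to show that $\{(t,X)\in\La:\|\hX\|_\alpha\le r\}$ is compact for every $r\ge 0$. By the Arzel\`a--Ascoli theorem, any sequence in this set has a subsequence $(s_m,X^{(m)})$ such that $s_m\to t$ and $X^{(m)}\to X$ uniformly, where $X_0=x_0$ and $\|\hX\|_\alpha\le r$. On any compact subinterval of $(t_{j-1}\wedge t,\,t_j\wedge t)$ the paths $X^{(m)}$ are eventually affine, and on any compact subinterval of $(t,T)$ they are eventually constant. These properties pass to the continuous path $X$, so $(t,X)\in\La$. Finally, $\|X^{(m)}-X\|_\alpha\le2r$, and \eqref{eq: interpolation} yields $\|X^{(m)}-X\|_{\alpha'}\to0$.
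\end{proof}

\begin{proposition}[Universal approximation in weighted norms]\label{prop: weighted}
  Let $E=\hC$ or $E=\La$. Then $\cL(E)$ is a dense subspace of $\cB_\psi(E)$.
\end{proposition}

\begin{proof}
  We check the hypotheses of Lemma~\ref{lem: density} for $\cA=\cL(E)$. This space contains $1$ and is an algebra by \eqref{eq: shuffle}. By \eqref{eq: Chen}, each of its elements is a polynomial in the components of the increments
  \begin{equation*}
    \hX_{t_j\wedge t}-\hX_{t_{j-1}\wedge t}=\bigl(t_j\wedge t-t_{j-1}\wedge t,\ X_{t_j}-X_{t_{j-1}}\bigr),\qquad j=1,\dots,n.
  \end{equation*}
  These are continuous in $(t,X)$ and bounded by $T^\alpha\|\hX\|_\alpha$. Hence the elements of $\cL(E)$ are continuous and grow at most polynomially in $\|\hX\|_\alpha$, so they lie in $B_\psi(E)$.

  To separate points, we use the coordinates
  \begin{equation}\label{eq: moments}
    \langle e_0,\hbbX_t\rangle=t,\qquad
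    \langle e_i\otimes e_0^{\otimes(k+1)},\hbbX_t\rangle=\int_0^t(X^i_u-x^i_0)\,\frac{(t-u)^k}{k!}\dd u,
  \end{equation}
  for $1\le i\le d$ and $k\in\N_0$. Each such coordinate $a$ satisfies $|a|\le C(1+\|\hX\|_\alpha)$ for some $C>0$. Since $\gamma\ge1$, this gives $|a|\le C(2+\|\hX\|_\alpha^\gamma)$, and so $e^{\lambda|a|}\le e^{2\beta}\psi$ for $\lambda=\beta/C$. Suppose that all coordinates \eqref{eq: moments} agree at $(t,X)$ and $(s,Y)$. Then $t=s$, and each $X^i-Y^i$ is orthogonal to all polynomials on $[0,t]$, so it vanishes there by the Weierstra\ss{} approximation theorem. As both paths start at $x_0$ and are constant on $[t,T]$, we conclude that $(t,X)=(s,Y)$.
\end{proof}

\subsection{Approximation of \texorpdfstring{$L^p$}{Lp}-functionals}

We now obtain the main theorem of \cite{CP26}. Its parts~(i) and~(ii) are the cases $E=\hC$ and $E=\La$, respectively. Note that $\psi$ is Borel measurable, because its sublevel sets are closed.

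\begin{theorem}[Universal approximation in $L^p$]\label{thm: Lp}
  Let $1\le p<\infty$, let $E=\hC$ or $E=\La$, and let $\nu$ be a finite Borel measure on $E$ with $\int_E\psi^p\dd\nu<\infty$. Then $\cL(E)$ is a dense subspace of $L^p(E,\nu)$. In particular, given $f\in L^p(E,\nu)$ and $\epsilon>0$, there are $N\in\N_0$ and coefficients $\ell_I\in\R$ with
  \begin{equation*}
    \int_E\Bigl|f(t,X)-\sum_{|I|\le N}\ell_I\langle e_I,\hbbX_t\rangle\Bigr|^p\dd\nu(t,X)<\epsilon^p.
  \end{equation*}
\end{theorem}

\begin{proof}
  Every continuous $g\in B_\psi(E)$ satisfies $\|g\|_{L^p}\le\|\psi\|_{L^p}\|g\|_\psi$. By Proposition~\ref{prop: weighted}, the space $\cL(E)$ therefore lies in $L^p(E,\nu)$, and its closure there contains $C_b(E)$.

  It remains to recall that $C_b(E)$ is dense in $L^p(E,\nu)$. A finite Borel measure on a metric space is inner regular with respect to closed sets \cite[Theorem~1.1]{Bil99}, so the indicators of non-empty closed sets $F$ span a dense subspace. Each of them is the $L^p$-limit of $(1-k\operatorname{dist}(\cdot,F))^+$ as $k\to\infty$, by dominated convergence.
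\end{proof}

\begin{remark}\label{rem: credit}
  As a statement, Lemma~\ref{lem: density} is essentially the unital case of the weighted Stone--Weierstra\ss{} theorem \cite[Theorem~3.9]{CST23}. Its growth hypothesis, and the idea of passing to trigonometric functions of the separating elements, come from that paper. Step~2 is a variant of the usual cut-off argument for algebras of bounded functions; compare \cite[Lemma~2.6]{CFL+26}, where $ge^{-\delta g^2}$ plays the role of $\sin g$. Lemma~\ref{lem: compact} is the standard compactness argument, as in \cite[Lemma~3.2]{CP26}, and paths are separated by their moments in time as in \cite[Theorem~5.4]{CST23} and \cite[Proposition~3.1]{CP26}.

  The main simplification is the use of the multiplier algebra $\cM$ in Step~1, which to our knowledge has not been employed for these theorems. It has classical relatives. Modules over algebras of functions are central to Nachbin's theory \cite{Nac65}, and composing exponentials that converge for small parameters on a dense subspace is familiar from Nelson's analytic vectors \cite{Nel59}.
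\end{remark}

\begin{remark}\label{rem: other proofs}
  For $\gamma=1$, one cannot simply expand trigonometric functions of all frequencies. Take $d=n=T=1$ and $X_s=s\xi$, where $\xi$ is a standard exponential random variable. Then $\|\hX\|_\alpha=(1+\xi^2)^{1/2}$, so Theorem~\ref{thm: Lp} applies with $\gamma=1$ and $\beta<1/p$. However,
  \begin{equation*}
    \E\bigl[\langle e_1^{\otimes k},\hbbX_1\rangle\bigr]=\E[\xi^k]/k!=1,\qquad k\in\N_0,
  \end{equation*}
  so the Taylor series of $\sin(\lambda\xi)$ diverges in $L^1$ for $\lambda\ge1$. The same identity shows that the expected signature has a finite radius of convergence. Hence \cite[Theorem~2.4]{CFL+26}, which is proved by expanding matrix coefficients of unitary representations, does not cover this example.

  For polynomials on Euclidean spaces, the classical way to reach large frequencies is to represent an annihilating functional by a measure, continue its Fourier transform analytically to a strip, and apply the identity theorem and Fourier uniqueness; see \cite{DLY02}, and \cite{dJ04} for the extension to quasi-analytic weights. Step~1 makes all of this unnecessary.
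\end{remark}

\section{Application to Gaussian processes}\label{sec: Gaussian}

In \cite[Proposition~4.1]{CP26}, the moment condition is verified for a class of Gaussian processes by means of tail estimates for Gaussian rough paths. With the choice $\gamma=1$, this step also becomes elementary and needs no assumption on the covariance.

\begin{corollary}
  Let $X$ be an $\R^d$-valued process on $(\Omega,\mathcal F,\mathbb P)$ with $X_0=x_0$, and let $X^\pi$ be its piecewise linear interpolation along $\pi$. Put $S:=\sum_{j=1}^n|X_{t_j}-X_{t_{j-1}}|$ and suppose that $\E[e^{cS}]<\infty$ for some $c>0$, as is the case whenever $X$ is Gaussian. Then $\cL(E)$ is dense in $L^p(E,\nu)$ for every $1\le p<\infty$ in each of the following cases:
  \begin{enumerate}
    \item[(i)] $E=\hC$ and $\nu$ is the law of $(T,X^\pi)$;
    \item[(ii)] $E=\La$ and $\nu$ is the image of $\mathrm dt\otimes\mathbb P$ under $(t,\omega)\mapsto(t,X^\pi_{\cdot\wedge t}(\omega))$.
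  \end{enumerate}
\end{corollary}

\begin{proof}
  Let $\delta:=\min_j(t_j-t_{j-1})$. For every $t$, the time extension of $X^\pi_{\cdot\wedge t}$ has Lipschitz constant at most $1+S/\delta$, and hence $\alpha$-H\"older norm at most $T^{1-\alpha}(1+S/\delta)$. The pair $(t,X^\pi_{\cdot\wedge t})$ depends continuously on $(t,X_{t_1},\dots,X_{t_n})$ in the uniform norm, and so also in $d_\Lambda$ by this bound and \eqref{eq: interpolation}. Thus $\nu$ is a well-defined finite Borel measure in both cases. With $\gamma=1$ and $\beta=c\delta T^{\alpha-1}/p$, we get $\psi(t,X^\pi_{\cdot\wedge t})^p\le e^{c\delta+cS}$ for all $t$, and Theorem~\ref{thm: Lp} applies.
\end{proof}

In particular, the corollary covers fractional Brownian motion with any Hurst parameter $H\in(0,1)$.

\end{document}
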